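# Linearly Convergent Projection Algorithms for Quasi-Variational Inequalities with δ-Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove linear convergence for quasi-variational inequalities whose operator need be neither Lipschitz continuous nor strongly monotone. We work in a real Hilbert space of dimension at least two. The operator is nonconstant and δ-monotone, which is a condition on angles only, and the projection onto the constraint set is λ-Lipschitz in the point that determines the set, with λ < δ. We show that the C-FISTA type recursion of Yao, Jolaoso and Shehu converges linearly once its projection step is replaced by a self-scaling inner loop. Given δ and a bound R₀ on the initial distance, a second, randomized algorithm reaches root mean square error εR₀ with O((δ² − λ²)⁻¹ ln(1/ε)) expected evaluations of the operator and the constraint map, and O(ln(2/δ)) projections per evaluation. In infinite dimension, for δ² − λ² ≤ 1/2 and small ε, this number of evaluations is optimal up to an absolute constant.

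**Keywords:** Quasi-variational inequalities; δ-monotone operators; linear convergence; oracle complexity

**2010 MSC classification:** 47H05, 47J20, 47J25, 65K15, 90C60.

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $\mathcal A:H\to H$ is an operator, and $K:H\rightrightarrows H$ has nonempty, closed and convex values. The *quasi-variational inequality* (QVI) asks for a point $x_*\in K(x_*)$ with

$$\langle \mathcal A(x_*),x-x_*\rangle\ge0\quad\text{for all }x\in K(x_*).\tag{1}$$

A constant map $K(x)\equiv C$ gives the variational inequality for $\bar z\in C$:

$$\langle \mathcal A(\bar z),z-\bar z\rangle\ge0\quad\text{for all }z\in C.\tag{2}$$

The motion of the constraint set is usually controlled by the condition

$$\|P_{K(x)}(z)-P_{K(y)}(z)\|\le\lambda\|x-y\|,\qquad x,y,z\in H,\tag{3}$$

where $P_C$ is the metric projection onto $C$. For $\mu$-strongly monotone and $L$-Lipschitz $\mathcal A$, Antipin et al. [4] analysed the iteration

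$$x_{k+1}=P_{K(x_k)}(x_k-\gamma\mathcal A(x_k))\tag{4}$$

and its extragradient version. Inertial and Tseng type variants appear in [20] and [3]. Yao, Jolaoso and Shehu [19] introduced the C-FISTA type scheme

$$\begin{cases}w_k=(1-\theta)x_k+\theta z_k,\\ x_{k+1}=P_{K(w_k)}(w_k-\gamma\mathcal A(w_k)),\\ z_{k+1}=\frac{\theta}{1+\theta}z_k+\frac1{1+\theta}w_k+\theta(x_{k+1}-w_k),\end{cases}\tag{5}$$

with $0<\theta\le1/\phi$ and $\phi=(1+\sqrt5)/2$. Their main result [19, Theorem 3.3] gives linear convergence for the same class of operators and suitable $\gamma$, provided that

$$\lambda<1-\sqrt{1-\mu^2/L^2}.\tag{6}$$

Nesterov and Scrimali [12] cover the larger range $\lambda<\mu/L$ by solving a sequence of problems (2) inexactly. With $\kappa=L/\mu$, their method needs $O\big(\frac{\kappa}{1-\lambda\kappa}\ln\frac{2\kappa}{1-\lambda\kappa}\big)$ steps per digit of accuracy. Wachsmuth [17] showed that $\mu/L$ is a sharp uniqueness threshold. For gradients and moving sets he raised it to $2\sqrt{\mu L}/(\mu+L)$. Alizadeh and Jalilzadeh [2] keep Lipschitz continuity and relax strong monotonicity to quadratic growth. Jardim et al. [8] obtain a linear rate for moving sets, solving a variational inequality at each step.

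To our knowledge, every global linear rate for (1) that counts evaluations and projections uses a Lipschitz bound and a quadratic lower bound on $\mathcal A$. This excludes an operator as simple as $\|x\|^{p-2}x$ with $p\neq2$.

**Our Contributions.** We remove both bounds and assume only that, for some $\delta\in(0,1]$,

$$\langle\mathcal A(x)-\mathcal A(y),x-y\rangle\ge\delta\,\|\mathcal A(x)-\mathcal A(y)\|\,\|x-y\|,\qquad x,y\in H.\tag{7}$$

The operators of [19] satisfy (7) with $\delta=\mu/L$, and (6) implies $\lambda<\delta^2\le\delta$. Let $\dim H\ge2$, let $\mathcal A$ be nonconstant, and let (3) and (7) hold with $\lambda<\delta$. We prove the following.

- The recursion (5), with a self-scaling inner loop in its middle line, converges linearly. Its rate and cost depend only on $\delta$, $\lambda$ and $\theta$ (Theorem 3.4).
- Given $\delta$, a randomized algorithm needs $O(1/(\delta^2-\lambda^2))$ expected evaluations per digit, without knowing $\lambda$ (Theorem 3.5).
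- This order is optimal among randomized methods that evaluate $\mathcal A$ and $K$, if $\dim H=\infty$ and $\delta^2-\lambda^2\le1/2$ (Theorem 3.8 and Remark 3.9).

On the class treated in [19], a version of the second algorithm also improves the bound of [12] in expectation (Corollary 3.6).

We build on several known ideas. Kovalev [11] proved that nonconstant maps satisfying (7) are quasisymmetric in dimension at least two, and Lemma 2.3 is a quantitative form of this fact. Geometrically decreasing step lengths under an angle condition go back to Shor [16] and Goffin [7] in unconstrained minimization. Constrained gradient steps of prescribed length, with the decrease used in Case 1 of Lemma 3.2, appear in [15]. We remove the bias of the inner loop with the estimator of Rhee and Glynn [14], which was applied to optimization in [5] and to averaged iterations in [1].

**Outline.** Section 2 collects the consequences of (3) and (7). Section 3 contains the algorithms, their rates and the lower bound. Examples are in Section 4, and Section 5 lists what remains open.

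## 2 Preliminaries

**Definition 2.1.** An operator $\mathcal A:H\to H$ is *$\delta$-monotone* if (7) holds. It is *$\mu$-strongly monotone* if $\langle\mathcal A(x)-\mathcal A(y),x-y\rangle\ge\mu\|x-y\|^2$, and *$L$-Lipschitz* if $\|\mathcal A(x)-\mathcal A(y)\|\le L\|x-y\|$, for all $x,y\in H$.

A $\delta$-monotone operator is $c$-monotone for every $c\in(0,\delta]$. The letter $C$ always denotes a nonempty closed convex set. We use the standard inequalities

$$\langle x-P_C(x),y-P_C(x)\rangle\le0\qquad(x\in H,\ y\in C),\tag{8}$$

$$\|P_C(x)-P_C(y)\|^2\le\|x-y\|^2-\|(x-P_C(x))-(y-P_C(y))\|^2\qquad(x,y\in H).\tag{9}$$

By (8), a solution of (2) satisfies $\bar z=P_C(\bar z-\gamma\mathcal A(\bar z))$ for all $\gamma>0$. The next fact is classical (see [6]).

**Lemma 2.2.** *For $z,g\in H$ and $\gamma>0$, the function $d(\gamma)=\|z-P_C(z-\gamma g)\|$ satisfies $d(\gamma)\le d(2\gamma)\le2d(\gamma)$.*

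*Proof.* Put $a=z-P_C(z-\gamma g)$ and $b=z-P_C(z-2\gamma g)$. By (8), $\langle a-\gamma g,a-b\rangle\le0$ and $\langle b-2\gamma g,b-a\rangle\le0$. Adding twice the first inequality to the second gives $\langle2a-b,a-b\rangle\le0$. The Cauchy–Schwarz inequality then yields $(2\|a\|-\|b\|)(\|a\|-\|b\|)\le0$. □

For $c\in(0,1]$ define

$$\ell=\lceil33c^{-2}\ln(56/c)\rceil,\qquad Q=(5/c)^{\ell+1}.\tag{10}$$

The constant $Q$ is very large, but the cost of a step will depend on it only through $\ln\ln Q$.

**Lemma 2.3** (cf. [11]). *Let $\dim H\ge2$, and let $\mathcal A$ be nonconstant and $c$-monotone.*

*(i) If $\|y-x\|\le3\|z-x\|$, then $\|\mathcal A(y)-\mathcal A(x)\|\le Q\|\mathcal A(z)-\mathcal A(x)\|$.*

*(ii) $\mathcal A$ is a continuous bijection of $H$, and (2) has exactly one solution for every $C$.*

*Proof.* (i) Take points $w,p_1,p_2$ with $w\ne p_1,p_2$, and put $v_i=(w-p_i)/\|w-p_i\|$. Then

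$$\begin{aligned}c\|\mathcal A(w)-\mathcal A(p_1)\|&\le\langle\mathcal A(w)-\mathcal A(p_1),v_1\rangle+\langle\mathcal A(w)-\mathcal A(p_2),v_2\rangle\\&=\langle\mathcal A(w)-\mathcal A(p_1),v_1+v_2\rangle+\langle\mathcal A(p_1)-\mathcal A(p_2),v_2\rangle.\end{aligned}$$

Consequently,

$$\|v_1+v_2\|\le\frac c2\quad\Longrightarrow\quad\|\mathcal A(w)-\mathcal A(p_1)\|\le\frac2c\|\mathcal A(p_1)-\mathcal A(p_2)\|.\tag{11}$$

We may assume $z\ne x$. Put $o=(x+z)/2$ and $t=\|z-x\|/2$. Let $D(r)$ be the diameter of the image under $\mathcal A$ of the closed ball with centre $o$ and radius $r$.

First let $\|w-o\|\le ct/8$, and take $p_1=x$, $p_2=z$. Each $v_i$ lies within $2\|w-o\|/t\le c/4$ of the unit vector $(o-p_i)/t$, and these two unit vectors are opposite. Hence (11) applies, and

$$D(ct/8)\le\frac4c\|\mathcal A(z)-\mathcal A(x)\|.\tag{12}$$

Next let $r<\|w-o\|\le(1+c^2/32)r$. In a plane containing $o$ and $w$, draw the two tangents from $w$ to the circle with centre $o$ and radius $r$. Let $p_1,p_2$ be the points of contact. Then

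$$\|v_1+v_2\|=2\sqrt{1-r^2/\|w-o\|^2}\le2\sqrt{c^2/16}=c/2.$$

By (11), $\mathcal A(w)$ lies within $(2/c)D(r)$ of the image of the smaller ball. Therefore

$$D\big((1+c^2/32)r\big)\le(1+4/c)D(r)\le(5/c)D(r).\tag{13}$$

We have $(1+c^2/32)^\ell\ge e^{\ell c^2/33}\ge56/c$. So (12) and $\ell$ applications of (13) give $D(7t)\le Q\|\mathcal A(z)-\mathcal A(x)\|$. Both $x$ and $y$ lie within $7t$ of $o$, which proves (i).

(ii) If $\mathcal A(z)=\mathcal A(x)$ for some $z\ne x$, then (12) and (13) make $\mathcal A$ constant. Hence $\mathcal A$ is injective, and therefore strictly monotone.

Fix $x$ and a unit vector $v$. The function $g(t)=\langle\mathcal A(x+tv)-\mathcal A(x),v\rangle$ is positive and increasing for $t>0$. By (i) with base point $x+tv$,

$$g(2t)-g(t)\ge c\|\mathcal A(x+2tv)-\mathcal A(x+tv)\|\ge(c/Q)g(t).$$

Thus $g(t)\to0$ as $t\to0$, and $g(t)\to\infty$ as $t\to\infty$. For $\|y-x\|=t$, part (i) and $c$-monotonicity give

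$$g(t)/Q\le\|\mathcal A(y)-\mathcal A(x)\|\le Qg(t)/c.$$

So $\mathcal A$ is continuous, and $\langle\mathcal A(y)-\mathcal A(x),y-x\rangle/\|y-x\|\to\infty$ as $\|y\|\to\infty$. Problem (2) has a solution whenever $\mathcal A$ is continuous, monotone, and coercive in this sense at some $x\in C$ [9, Chapter III, Corollary 1.8]. Strict monotonicity gives uniqueness. Applying this result to $\mathcal A-a$ with $C=H$ shows that every $a\in H$ is a value of $\mathcal A$. □

**Lemma 2.4.** *Let $\mathcal A$ be $c$-monotone and let $\bar z$ solve (2). For $z\in H$ and $\gamma>0$ put*

$$p=P_C(z-\gamma\mathcal A(z)),\quad e=\|z-\bar z\|,\quad d=\|z-p\|,\quad u=\gamma\|\mathcal A(z)-\mathcal A(\bar z)\|.$$

*Then $d\le2e+u$ and*

$$\|p-\bar z\|^2\le e^2-d^2+2u(d-ce).\tag{14}$$

*Proof.* With $g=\gamma(\mathcal A(z)-\mathcal A(\bar z))$, inequality (9) gives

$$\|p-\bar z\|^2\le\|z-\bar z-g\|^2-\|z-p-g\|^2=e^2-d^2+2\langle g,z-p\rangle-2\langle g,z-\bar z\rangle.$$

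Since $\langle g,z-p\rangle\le ud$ and $\langle g,z-\bar z\rangle\ge cue$, we obtain (14). The first inequality in the display also gives $\|p-\bar z\|\le e+u$, whence $d\le2e+u$. □

Let $S(x)$ denote the solution of (2) with $C=K(x)$. The solutions of (1) are the fixed points of $S$. The following contraction argument adapts those of [12, 17].

**Lemma 2.5.** *Let $\dim H\ge2$, let $\mathcal A$ be nonconstant and $\delta$-monotone, and let (3) hold. Then $S$ is $(\lambda/\delta)$-Lipschitz. In particular, (1) has a unique solution if $\lambda<\delta$.*

*Proof.* Put $p=S(x)$, $p'=S(x')$, $a=\mathcal A(p)$, $a'=\mathcal A(p')$ and $\sigma=\lambda\|x-x'\|$. For $t>0$ let $p_t=P_{K(x')}(p-ta)$. Since $p=P_{K(x)}(p-ta)$, condition (3) gives $\|p-p_t\|\le\sigma$. By (8),

$$t\langle a,p_t-p'\rangle\le\langle p-p_t,p_t-p'\rangle\le\sigma\|p-p'\|.$$

Also $\langle a',p_t-p'\rangle\ge0$, because $p_t\in K(x')$. Hence

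$$\delta\|a-a'\|\|p-p'\|\le\langle a-a',p-p_t\rangle+\langle a-a',p_t-p'\rangle\le\sigma\|a-a'\|+\frac\sigma t\|p-p'\|.$$

Let $t\to\infty$. If $p\neq p'$, then $a\ne a'$ by injectivity, so $\delta\|p-p'\|\le\sigma$. Banach's fixed point theorem gives the last assertion. □

## 3 Main Results

We first construct a projection step that finds its own scale, and then use it in two algorithms.

**Assumption 3.1.** The space $H$ has dimension at least two, $\mathcal A$ is nonconstant and $\delta$-monotone, and (3) holds with $0\le\lambda<\delta$. A number $c\in(0,\delta]$ is known.

We write $x_*$ for the solution of (1) and fix a unit vector $v\in H$. With $Q$ from (10), put

$$q=\frac\lambda\delta,\qquad\Delta=\delta^2-\lambda^2,\qquad\beta=\frac c5,\qquad m=\Big\lceil\log_2\frac{2Q}\beta\Big\rceil,\qquad n=\Big\lceil\frac{70}{c^2}\Big\rceil.$$

Note that $\Delta/2\le\delta^2(1-q)\le\Delta$. All $O(\cdot)$ constants are absolute, and $0<\varepsilon\le1/2$.

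---

**Self-scaling projection step** $G_C(z,R)$, for $z\in H$ and $R>0$

1. Compute $\omega=\|\mathcal A(z+Rv)-\mathcal A(z)\|$. For integers $|j|\le m$ write
$$p_j=P_C\big(z-2^j(R/\omega)\,\mathcal A(z)\big).$$
2. Find the least such $j$ with $\|z-p_j\|\ge\beta R$, and return $p_j$. If there is none, return $z$.

---

Here $\omega>0$ by injectivity. By Lemma 2.2, $\|z-p_j\|$ is nondecreasing in $j$, so the index can be found by bisection. One step therefore costs two evaluations of $\mathcal A$ and at most $\lceil\log_2(2m+2)\rceil=O(\ln(2/c))$ projections.

**Lemma 3.2.** *Under Assumption 3.1, let $\bar z$ solve (2) and let $\|z-\bar z\|\le R$. Then*

$$\|G_C(z,R)-\bar z\|\le\sqrt{1-\beta^2}\,R.$$

*Proof.* Put $e=\|z-\bar z\|$, $d_j=\|z-p_j\|$ and $u_j=2^j(R/\omega)\|\mathcal A(z)-\mathcal A(\bar z)\|$. Lemma 2.3(i), with base point $z$, gives

$$u_{-m}\le2^{-m}QR\le\beta R/2,\qquad\text{and}\qquad u_m\ge2^mR/Q\ge2R/\beta\ \text{ if }e\ge2R/5.\tag{15}$$

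Observe that $e\ge2R/5$ means $ce\ge2\beta R$, and that $4/5\le\sqrt{1-\beta^2}$.

*Case 1: the selected index satisfies $d_j\le2\beta R$.* If $e\ge2R/5$, the last term of (14) is nonpositive, so $\|p_j-\bar z\|^2\le R^2-\beta^2R^2$. If $e<2R/5$, then $\|p_j-\bar z\|\le e+d_j\le4R/5$.

*Case 2: the selected index satisfies $d_j>2\beta R$.* Then $j=-m$, since otherwise Lemma 2.2 would give $d_j\le2d_{j-1}<2\beta R$. By (14) and (15),

$$\|p_j-\bar z\|^2\le R^2-d_j(d_j-\beta R)\le(1-2\beta^2)R^2.$$

*Case 3: no index is selected.* Then $d_m<\beta R$. If $e\ge2R/5$, then (14) and (15) give $0\le R^2-2u_m\beta R\le-3R^2$, which is impossible. So the returned point $z$ lies within $2R/5$ of $\bar z$. □

Starting from $z^0=z$, iterate $z^{i+1}=G_C\big(z^i,(1-\beta^2)^{i/2}R\big)$, and set $T_C^j(z,R)=z^{jn}$. Since $(1-\beta^2)^{n/2}\le e^{-7/5}<1/4$, Lemma 3.2 yields

$$\|z-\bar z\|\le R\quad\Longrightarrow\quad\|T_C^j(z,R)-\bar z\|\le4^{-j}R\quad\text{for all }j\ge0.\tag{16}$$

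Computing all of $T_C^1(z,R),\dots,T_C^j(z,R)$ takes $2nj$ evaluations. Our first algorithm inserts this loop into (5).

---

**Algorithm 1** Self-Scaling C-FISTA Projection Algorithm

1. Choose $0<\theta\le1/\phi$, $x_0=z_0\in H$, and $R_0>0$ with $R_0\ge\|x_0-x_*\|$. Put $b=\lceil\log_4(4/(1-q))\rceil$.
2. For $k=0,1,\dots$ compute

$$\begin{cases}w_k=(1-\theta)x_k+\theta z_k,\\ x_{k+1}=T^b_{K(w_k)}(w_k,2R_k),\\ z_{k+1}=\frac\theta{1+\theta}z_k+\frac1{1+\theta}w_k+\theta(x_{k+1}-w_k),\\ R_{k+1}=\big(1-\frac{\theta(1-q)}2\big)R_k.\end{cases}$$

---

**Remark 3.3.**
(a) The momentum terms and the range of $\theta$ are those of [19]. The gain in generality comes from the second line.

(b) Solving frozen problems to a fixed relative accuracy is the strategy of [12]. Lemma 3.2 makes it work under (7) alone.

(c) A valid initial radius can be computed from the data, as Proposition 3.7 shows.

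**Theorem 3.4.** *Under Assumption 3.1, the iterates of Algorithm 1 satisfy*

$$\max\{\|x_k-x_*\|,\|z_k-x_*\|\}\le\Big(1-\frac{\theta(1-q)}2\Big)^kR_0,\qquad k\ge0.$$

*For $c=\delta$ and $\theta=1/\phi$, the error is at most $\varepsilon R_0$ after*

$$O\Big(\frac1{\delta^2-\lambda^2}\,\ln\frac2{1-q}\,\ln\frac1\varepsilon\Big)$$

*evaluations of $\mathcal A$, with $O(\ln(2/\delta))$ projections per evaluation.*

*Proof.* Suppose that $x_k$ and $z_k$ lie within $R_k$ of $x_*$. Then so does $w_k$. Lemma 2.5 gives $\|S(w_k)-x_*\|\le qR_k$, and hence $\|w_k-S(w_k)\|\le2R_k$. By (16),

$$\|x_{k+1}-x_*\|\le(q+2\cdot4^{-b})R_k\le\frac{1+q}2R_k\le R_{k+1}.$$

As noted in [19], the condition $\theta\le1/\phi$ makes

$$z_{k+1}=\frac\theta{1+\theta}z_k+\Big(\frac1{1+\theta}-\theta\Big)w_k+\theta x_{k+1}$$

a convex combination. Therefore

$$\|z_{k+1}-x_*\|\le(1-\theta)R_k+\theta\frac{1+q}2R_k=R_{k+1},$$

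and the error bound follows by induction. It suffices to perform $\lceil\frac2{\theta(1-q)}\ln\frac1\varepsilon\rceil$ iterations, each of which uses $2nb$ evaluations. □

The factor $\ln\frac2{1-q}$ arises because the inner errors may all point away from $x_*$. The second algorithm adds a random correction term that makes their mean zero. It also updates the radius from the observed step, so it does not need $\lambda$.

---

**Algorithm 2** Self-Scaling Projection Algorithm with Random Correction

1. Choose $x_0\in H$ and $r_0>0$ with $r_0\ge\|x_0-S(x_0)\|$.
2. For $k=0,1,\dots$ draw $J_k$ independently with $\mathbb P(J_k=j)=2^{-j}$, $j\ge1$. Compute $p_k^j=T^j_{K(x_k)}(x_k,r_k)$ for $j\le J_k+3$, and set

$$\begin{cases}y_k=p_k^3+2^{J_k}\big(p_k^{J_k+3}-p_k^{J_k+2}\big),\\ x_{k+1}=\frac12(x_k+y_k),\\ r_{k+1}=\|y_k-x_k\|+\frac1{16}r_k.\end{cases}$$

---

If $R_0>0$ bounds $\|x_0-x_*\|$, then $r_0=2R_0$ is admissible.

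**Theorem 3.5.** *Let Assumption 3.1 hold, and put $\tau=(1+q^2)/2$ and $V_0=\|x_0-x_*\|^2+r_0^2/8$. Algorithm 2 has the following properties.*

*(i) For every realization and every $k$, $\|x_k-x_*\|\le r_k/(1-q)$.*

*(ii) $\mathbb E\|x_k-x_*\|^2\le\tau^kV_0$. Moreover, for $0<\alpha<1$, with probability at least $1-\alpha$ we have $\|x_k-x_*\|^2\le\tau^kV_0/\alpha$ for all $k$. In particular, $x_k\to x_*$ linearly almost surely.*

*(iii) For $c=\delta$ and $r_0=2R_0\ge2\|x_0-x_*\|$, the bound $\mathbb E\|x_k-x_*\|^2\le\varepsilon^2R_0^2$ is reached after an expected number*

$$O\Big(\frac1{\delta^2-\lambda^2}\ln\frac1\varepsilon\Big)$$

*of evaluations of $\mathcal A$, with $O(\ln(2/\delta))$ projections per evaluation.*

*Proof.* Put $s_k=\|x_k-S(x_k)\|$ and $\xi_k=y_k-S(x_k)$. We show by induction that $s_k\le r_k$. If this holds at step $k$, then (16) gives $\|p_k^j-S(x_k)\|\le4^{-j}r_k$ for all $j$. Hence, whatever the value of $J_k$,

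$$\|\xi_k\|\le4^{-3}\big(1+5\cdot2^{-J_k}\big)r_k\le\frac{r_k}{16}.\tag{17}$$

Since $S$ is nonexpansive,

$$s_{k+1}\le\|x_{k+1}-y_k\|+\|\xi_k\|+\|x_k-x_{k+1}\|\le\|y_k-x_k\|+\frac{r_k}{16}=r_{k+1}.$$

This completes the induction. Part (i) follows from $\|x_k-x_*\|\le s_k+q\|x_k-x_*\|$.

Let $\mathbb E_k$ denote expectation conditional on $J_0,\dots,J_{k-1}$. These variables determine the whole sequence $(p_k^j)_j$, which converges geometrically to $S(x_k)$. Thus

$$\mathbb E_ky_k=p_k^3+\sum_{j\ge1}\big(p_k^{j+3}-p_k^{j+2}\big)=S(x_k),$$

that is, $\mathbb E_k\xi_k=0$. By the parallelogram law, Lemma 2.5 and (17),

$$\begin{aligned}\mathbb E_k\|x_{k+1}-x_*\|^2&=\Big\|\frac{x_k+S(x_k)}2-x_*\Big\|^2+\frac14\mathbb E_k\|\xi_k\|^2\\&\le\tau\|x_k-x_*\|^2-\frac{s_k^2}4+\frac{r_k^2}{1024}.\end{aligned}\tag{18}$$

Inequality (17) also gives $r_{k+1}\le s_k+r_k/8$, so

$$\frac{r_{k+1}^2}8\le\frac{s_k^2}4+\frac{r_k^2}{256}.\tag{19}$$

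Put $V_k=\|x_k-x_*\|^2+r_k^2/8$. Adding (18) and (19), and using $\tau\ge1/2$, we obtain

$$\mathbb E_kV_{k+1}\le\tau\|x_k-x_*\|^2+\frac{5r_k^2}{1024}\le\tau V_k.$$

So $\tau^{-k}V_k$ is a nonnegative supermartingale. Taking expectations and applying the maximal inequality proves (ii).

In (iii) we have $V_0\le\frac32R_0^2$, so $k=\lceil\frac2{1-q^2}\ln\frac3{2\varepsilon^2}\rceil$ iterations suffice. Each uses $2n\,\mathbb E(J_k+3)=10n$ evaluations on average, and $\delta^2(1-q^2)=\Delta$. □

The two theorems use the inner loop only through (16). For the operators of [19] we may therefore use extragradient steps [10] instead.

**Corollary 3.6.** *Let $H$ have any dimension. Let $\mathcal A$ be $\mu$-strongly monotone and $L$-Lipschitz with known constants, and let (3) and (7) hold with $\lambda<\delta$. This includes every $\lambda<\mu/L$. Define $T_C^j(z,R)$ by $j\lceil8L/\mu\rceil$ extragradient steps from $z$ with step size $1/(2L)$. Then Theorem 3.5(i) and (ii) remain true. With $r_0=2R_0\ge2\|x_0-x_*\|$, root mean square error $\varepsilon R_0$ is reached after an expected number*

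$$O\Big(\frac{L}{\mu(1-q)}\ln\frac1\varepsilon\Big)$$

*of evaluations and projections.*

*Proof.* For these operators Lemma 2.3(ii) is classical in every dimension, so Lemma 2.5 still holds. Put $\gamma=1/(2L)$, $y=P_C(z-\gamma\mathcal A(z))$ and $z^+=P_C(z-\gamma\mathcal A(y))$. Two applications of (8) give

$$\begin{aligned}\|z^+-\bar z\|^2&\le\|z-\bar z\|^2-\|z-y\|^2-\|y-z^+\|^2\\&\quad+2\gamma\langle\mathcal A(z)-\mathcal A(y),z^+-y\rangle-2\gamma\langle\mathcal A(y),y-\bar z\rangle\\&\le\|z-\bar z\|^2-\tfrac34\|z-y\|^2-\tfrac\mu L\|y-\bar z\|^2\\&\le\big(1-\tfrac{3\mu}{8L}\big)\|z-\bar z\|^2.\end{aligned}$$

Since $e^{-3/2}<1/4$, property (16) holds. The proof of Theorem 3.5 now applies with $n=\lceil8L/\mu\rceil$. □

We return to Assumption 3.1 and show how to find the initial radii. Say that $R>0$ is *accepted* if

$$\big\|x_0-P_{K(x_0)}\big(x_0-(QR/\omega)\mathcal A(x_0)\big)\big\|\le\beta R,\qquad\text{where }\omega=\|\mathcal A(x_0+Rv)-\mathcal A(x_0)\|.$$

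**Proposition 3.7.** *Under Assumption 3.1, let $r>0$ be arbitrary. The sequence $r,2r,4r,\dots$ has a first accepted term $r_0$, and*

$$\|x_0-S(x_0)\|\le r_0\le\max\{r,\,4Q^m\|x_0-x_*\|\}.$$

*Thus $r_0$ is admissible in Algorithm 2, and $R_0=r_0/(1-q)$ is admissible in Algorithm 1.*

*Proof.* Use the notation of Lemma 2.4 with $z=x_0$, $\bar z=S(x_0)$ and $\gamma=QR/\omega$.

Suppose that $R$ is accepted and $e\ge R$. Lemma 2.3(i) gives $u\ge R$. Inserting $\|p-\bar z\|\ge e-d\ge0$ into (14) gives $u(ce-d)\le de$. The left side is at least $4\beta Re$ and the right side is at most $\beta Re$, a contradiction. So every accepted $R$ exceeds $e$.

Now let $R>Q^me$. The inverse $\mathcal A^{-1}$ is also nonconstant and $c$-monotone. Apply Lemma 2.3(i) to it $m$ times, along the points $a+3^i(a'-a)$. This shows that

$$\|a''-a\|\le3^m\|a'-a\|\ \Longrightarrow\ \|\mathcal A^{-1}(a'')-\mathcal A^{-1}(a)\|\le Q^m\|\mathcal A^{-1}(a')-\mathcal A^{-1}(a)\|.$$

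Taking $a=\mathcal A(x_0)$, $a'=\mathcal A(\bar z)$ and $a''=\mathcal A(x_0+Rv)$, we conclude that $\omega>3^m\|a'-a\|$. Hence $u\le3^{-m}QR\le\beta R/2$. Also $2e\le2R/Q\le\beta R/2$. Therefore $d\le2e+u\le\beta R$, and $R$ is accepted.

It follows that $r_0\le\max\{r,2Q^me\}$. Finally, Lemma 2.5 gives $(1-q)\|x_0-x_*\|\le e\le2\|x_0-x_*\|$. □

We finish with the lower bound. A *call* at a point $x$ returns $\mathcal A(x)$ and the entire set $K(x)$, so it allows arbitrarily many projections onto that set. A method may choose its calls and its output in any measurable, adaptive and randomized way. It may know $\delta$, $\lambda$ and $\|x_0-x_*\|$.

The proof encodes an arbitrary contraction as a QVI. It then uses the shift example for contractions (see [13]), hidden in random directions as in [18].

**Theorem 3.8.** *Let $\dim H=\infty$, $x_0\in H$, $0\le\lambda<\delta\le1$ and $\rho=\sqrt{1-\delta^2+\lambda^2}$. For every method that makes at most $N$ calls, there is a QVI satisfying Assumption 3.1 on which its output $\hat x$ obeys*

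$$\mathbb P\Big(\|\hat x-x_*\|\ge\tfrac12\rho^N\|x_0-x_*\|\Big)\ge\tfrac34\qquad(N\ge1).$$

*The operator can be taken Lipschitz and strongly monotone, with $x_*\neq x_0$.*

*Proof.* We may assume $\rho>0$ and $x_0=0$. Identify $H$ with $H_0\times H_0$, where $\dim H_0=\infty$, and write $x=(x',x'')$. Put $\nu=\sqrt{1-\delta^2}$, so that $\rho^2=\nu^2+\lambda^2$. The linear map $\pi(x)=(\nu x'+\lambda x'')/\rho^2$ has norm $1/\rho$. Given a $\rho$-Lipschitz map $\Phi:H_0\to H_0$, define

$$\mathcal A(x)=x-\big(\nu\Phi(\pi(x)),0\big),\qquad K(x)=H_0\times\{\lambda\Phi(\pi(x))\}.\tag{20}$$

The map $\Phi\circ\pi$ is nonexpansive, so (3) holds. For $h=x-y$ and $g=\mathcal A(x)-\mathcal A(y)$ we have $\|g-h\|\le\nu\|h\|$. Hence $\mathcal A$ is Lipschitz and strongly monotone, and

$$2\langle g,h\rangle\ge\|g\|^2+\delta^2\|h\|^2\ge2\delta\|g\|\|h\|,$$

which is (7). A point $x$ solves (1) exactly when $x'=\nu\Phi(\pi(x))$ and $x''=\lambda\Phi(\pi(x))$. Thus the solutions are the points

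$$x_*=(\nu t_*,\lambda t_*)\quad\text{with}\quad t_*=\Phi(t_*).\tag{21}$$

A call at $x$ reveals no more than the value $\Phi(\pi(x))$.

Put $B=(1-\rho^2)^{-1/2}$, and let $P$ be the projection onto the ball of radius $B$ about $0$ in $H_0$. For $\eta>0$ define $a_0=1$ and $a_{j+1}=\rho(a_j-\eta)_+$. Then $0\le a_j\le\rho^j$, and $a_j\to\rho^j$ as $\eta\to0$. We can therefore fix $M\ge N$ and $\eta>0$ with

$$\sum_{j=N}^M(a_j-\eta)_+^2\ge\tfrac14\rho^{2N}B^2.\tag{22}$$

Take an orthonormal family divided into $M+1$ groups of $I$ vectors each. Draw $v_j$ uniformly from group $j$, independently for $0\le j\le M$, and set

$$\Phi(t)=v_0+\rho\sum_{j=0}^{M-1}\big(\langle Pt,v_j\rangle-\eta\big)_+v_{j+1}.\tag{23}$$

By Bessel's inequality, $\Phi$ is $\rho$-Lipschitz. Its fixed point is $t_*=\sum_{j=0}^Ma_jv_j$. The norm of $t_*$ lies in $[1,B]$ and does not depend on the draw.

Fix the random seed of the method, and assume without loss of generality that it makes exactly $N$ calls. Consider an auxiliary run in which call number $k=0,\dots,N-1$ is answered using only the terms $j<k$ of the sum in (23). On inconsistent answers, extend the method arbitrarily. Let $t_0,\dots,t_{N-1}$ and $t_N$ be the images under $\pi$ of the call points and of the output.

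Each $t_k$ depends only on $v_0,\dots,v_{k-1}$. At most $B^2/\eta^2$ vectors of a group have inner product greater than $\eta$ with $Pt_k$. Hence the event

$$\langle Pt_k,v_j\rangle\le\eta\quad\text{for all }0\le k\le N,\ k\le j\le M$$

fails with probability at most $(N+1)(M+1)B^2/(\eta^2I)$. Choose $I$ so large that this is at most $1/4$.

On this event the omitted terms vanish, so the auxiliary run coincides with the true run. By (21) and (22),

$$\|\hat x-x_*\|\ge\rho\|t_N-t_*\|\ge\rho\|Pt_N-t_*\|\ge\tfrac12\rho^{N+1}B\ge\tfrac12\rho^N\|x_*\|.$$

This holds with probability at least $3/4$ over the seed and the draw together. So there is a fixed draw for which it holds with probability at least $3/4$ over the seed. □

**Remark 3.9.** Suppose that on every instance a method makes at most $\bar N$ calls in expectation and achieves $\mathbb E\|\hat x-x_*\|^2\le\varepsilon^2\|x_0-x_*\|^2$. Stop it after $N=\lfloor4\bar N\rfloor+1$ calls. By Markov's inequality, the stopped method has error at most $2\varepsilon\|x_0-x_*\|$ with probability at least $1/2$. In infinite dimension, Theorem 3.8 then forces $\rho^N\le4\varepsilon$. If $\Delta\le1/2$, then $\ln(1/\rho)\le\Delta$, and so

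$$4\bar N+1\ge\frac1{\delta^2-\lambda^2}\ln\frac1{4\varepsilon}.$$

Algorithm 2 requests $K$ only at points where it evaluates $\mathcal A$. For small $\varepsilon$, its number of calls in Theorem 3.5(iii) is therefore optimal up to an absolute constant.

## 4 Examples

The examples are analytic, and we report no numerical experiments.

**Example 4.1 (power operators and moving sets).** Let $\dim H\ge2$, $1<p<\infty$ and $F_p(x)=\|x\|^{p-2}x$, with $F_p(0)=0$. At $x\ne0$ the derivative $J$ is self-adjoint, with eigenvalues $s=\|x\|^{p-2}$ and $(p-1)s$. Hence

$$ps\langle Jh,h\rangle=\|Jh\|^2+(p-1)s^2\|h\|^2\ge2\sqrt{p-1}\,s\,\|Jh\|\|h\|.$$

Integration along segments that avoid $0$, together with continuity, shows that $F_p$ is $\delta_p$-monotone with $\delta_p=2\sqrt{p-1}/p$. For $p\ne2$ it is neither Lipschitz nor strongly monotone, by homogeneity. On $H_0^1(\Omega)$, with $\Omega$ bounded, it represents the Kirchhoff operator $-\big(\int_\Omega|\nabla u|^2\big)^{(p-2)/2}\operatorname{div}\nabla u$.

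Condition (7) is preserved by translations, addition of constants, positive linear combinations and pointwise limits. For instance, if $\{b_i\}$ is dense in a separable $H$, then

$$\mathcal A(x)=\sum_{i\ge1}\frac{2^{-i}}{1+\|b_i\|}F_{3/2}(x-b_i)$$

is $\delta_{3/2}$-monotone. It is Lipschitz on no ball, because $\langle\mathcal A(b_i+tv)-\mathcal A(b_i),v\rangle$ is at least a positive multiple of $\sqrt t$.

Now let $K(x)=\psi(x)+C$ with $\psi$ a $\lambda$-Lipschitz map. Then $P_{K(x)}(z)=z-(\mathrm{Id}-P_C)(z-\psi(x))$, so (3) follows from (9). Theorems 3.4 and 3.5 apply to the operators above whenever $\lambda<\delta_p$.

**Example 4.2 (a fixed step size does not suffice).** Take $\mathcal A=F_4$ and $K\equiv H$, so that $x_*=0$. Run (5) with any $\gamma>0$ and $0<\theta\le1/\phi$, from $x_0=z_0$ with $0<\gamma\|x_0\|^2<1$. All iterates are positive multiples of $x_0$ of norm at most $\|x_0\|$. The numbers $\sigma_k=\min\{\|x_k\|,\|z_k\|\}$ satisfy

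$$\sigma_{k+1}\ge(1-\gamma\|w_k\|^2)\sigma_k.$$

Linear convergence of $\{x_k\}$ and $\{z_k\}$ would give $\sum_k\|w_k\|^2<\infty$, and hence $\inf_k\sigma_k>0$, a contradiction. So the conclusion of [19, Theorem 3.3] fails for (5) here, while Theorem 3.4 applies with $\delta=\sqrt3/2$.

**Example 4.3 (the range $\lambda<\delta$ is sharp).** In (20) take $H_0=\mathbb R$ and $\lambda=\delta$, so that $\rho=1$. By (21), the choice $\Phi(t)=t$ gives a line of solutions, and $\Phi(t)=t+1$ gives none. Related planar examples are given in [17].

## 5 Conclusion

Under (3), in dimension at least two, a nonconstant $\delta$-monotone operator with $\delta>\lambda$ is enough for global linear convergence. Lipschitz continuity and strong monotonicity of the operator can both be dropped. In infinite dimension, for $\delta^2-\lambda^2\le1/2$ and small $\varepsilon$, the randomized complexity of this class is $\Theta\big((\delta^2-\lambda^2)^{-1}\ln(1/\varepsilon)\big)$ calls.

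Both algorithms have inner loops, and we have not optimized their constants. We do not know whether a deterministic method can avoid the factor $\ln\frac2{1-q}$ in Theorem 3.4, or whether the optimal number of calls can be attained with a bounded number of projections per call.
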